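# Sparse, Dense and Sparse Again: Exponentially Many Cycles in the Joint Dynamics of MLP and Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

The JoMA framework of Tian et al. (2024) predicts that attention becomes sparse under a linear MLP, and first sparse, then dense, under a nonlinear one. We ask how far this description extends to general data, and count the *cycles* in which attention goes from almost uniform to almost one-hot and back. In the JoMA model with $M$ tokens, one hidden node and zero initialization, we construct $O(M)$ training contexts of bounded length that produce $2^M$ cycles. This happens for exp attention with GELU or SiLU, where the JoMA first integral is exact. Under softmax it happens with these activations, with ReLU, and even with a linear activation. We also prove upper bounds. For exp attention with logits of size $O(\log M)$ and polynomial activations of degree $D\ge5$, the largest possible number of cycles is $(\Theta(D))^M$.

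## 1 Introduction

The entropy of attention is a common way to monitor the training of a Transformer. Tian et al. (2024) explain its evolution through a first integral, JoMA, which expresses attention logits in terms of MLP weights. With a linear activation, one token wins. With a nonlinear activation, they derive a reduced equation near one cluster of the data. In that equation salient tokens are learned before the others, so the entropy drops and then rebounds.

For exp attention, the first integral holds on every dataset, whereas the reduced equation needs special data. This leaves a question:

<p align="center"><i>How many times can attention become sparse and then dense?</i></p>

One might expect at most one rebound per token or per training example. In this paper, we show that the number can be exponential in both. Each of our cycles covers almost the whole entropy range $[0,\log M]$.

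| Attention | Activation | Number of cycles |
|---|---|---|
| exp | linear | $0$ on every dataset (Proposition 1) |
| exp | JoMA's reduced equation | $O(\log M)$ (Proposition 1) |
| exp | GELU, SiLU | at least $2^M$ on some $O(M)$ short contexts (Theorem 1) |
| softmax | linear, ReLU, GELU, SiLU | at least $2^M$ on some $O(M)$ short contexts (Theorem 2) |
| exp | polynomials of degree $D\ge5$ | $(\Theta(D))^M$ in the worst case (Corollary 2) |

All rows count cycles completed while the logits are at most $7\log M$ in absolute value.

These results do not contradict the theorems of Tian et al. They show that the first integral alone does not limit training to a few phases. They also show that the contrast between linear and nonlinear activations does not carry over to softmax on general data.

### 1.1 Related Work

**Attention that becomes sparse.** Tian et al. (2023) and Tarzanagh et al. (2023) prove that training concentrates attention under conditions on the data. Varre et al. (2026) prove convergence to a one-hot vector for jointly trained values and logits, under logistic loss with one fixed target. Theorem 2 shows how different the dynamics can be when several contexts share these parameters.

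**Attention that learns in stages.** Yüksel et al. (2026) study the incremental acquisition of sparse patterns. Closest to our question, Chen et al. (2026) explain a recurring cycle of focus and dilution on Markov data. Their cycles are driven by trainable embeddings, and each new cycle starts when a new embedding direction opens. Our embeddings are fixed, and the cycles exponentially outnumber the parameters. We know of no earlier worst-case bounds on their number.

**Long gradient trajectories.** Valleys built from Chebyshev polynomials appear in Nesterov's Chebyshev–Rosenbrock function (Gürbüzbalaban and Overton, 2012; Jarre, 2013). D'Acunto and Kurdyka (2021) give exponential upper and lower bounds on the length of polynomial gradient trajectories. We borrow the valley, and our upper bound adapts their talweg method. Producing polynomials from derivatives of an activation is also classical (Leshno et al., 1993). Our contribution is to realize the valley inside an attention model with few short contexts, to enter it from zero initialization, and to turn its bends into full swings of the entropy.

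## 2 Problem Setting

We use the model of Tian et al. (2024) with one query, one hidden node and orthonormal embeddings.

**Inputs and weights.** The tokens are $0,\dots,M-1$, with $M\ge10$. A context is represented by its vector $x$ of token frequencies, so $\mathbf 1^\top x=1$. The *singleton* $e_l$ contains only token $l$. The parameters are the attention logits $z\in\mathbb R^M$, the MLP weights $v\in\mathbb R^M$ in the embedding basis, and the weight $\xi\in\mathbb R$ on the residual connection. The node outputs $\phi(v^\top b(z,x)+\xi)$, where

$$b(z,x)=x\circ e^z\quad\text{(exp attention)},\qquad b(z,x)=\frac{x\circ e^z}{x^\top e^z}\quad\text{(softmax attention)}.$$

**Training dynamics.** A dataset is a list $(x_i,g_i)_{i\le N}$. The weight $g_i\in\mathbb R$ is the probability of example $i$ times its backpropagated gradient. As in JoMA, this gradient is stationary. Training is then gradient ascent flow from $(v,z,\xi)=0$ on

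$$L(v,z,\xi)=\sum_{i=1}^N g_i\,\phi\big(v^\top b(z,x_i)+\xi\big).\tag{1}$$

Corollary 1 treats ordinary losses.

**Cycles.** Let $\pi=\operatorname{softmax}(z)$ and $H=-\sum_l\pi_l\log\pi_l$. Thus $H$ is the entropy of normalized attention on a context containing each token once. Fix $\varepsilon\in(0,0.1]$.

**Definition 1.** A trajectory *completes $K$ cycles* if there are times $t_0<t_1<\dots<t_{2K}$ such that $H(t_j)>\log M-\varepsilon$ for even $j$ and $H(t_j)<\varepsilon$ for odd $j$.

All proofs are in Appendix A.

## 3 Dynamics with Few Cycles

The two regimes solved by Tian et al. allow very few cycles.

**Proposition 1 (Monotone regimes).**

(a) For exp attention with linear activation, $H$ is nonincreasing on every dataset.

(b) A trajectory whose logits are nondecreasing and lie in $[0,R]$ completes at most $R/\log2$ cycles. This applies to JoMA's reduced equation $\dot v=(\mu-v)\circ e^{v^2/2}$, with $z=v^2/2$ and $v(0)=0$.

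**Remarks.** Part (b) covers any mechanism in which less salient tokens simply catch up with more salient ones. To get many cycles, a token has to be learned and unlearned repeatedly.

## 4 Dynamics with Exponentially Many Cycles

### 4.1 Exp attention: nonlinear activations

**Assumption 1 (Activation with a dip).** The activation $\phi$ is real-analytic on $\mathbb R$. There is $s^*<0$ with $\phi'(s^*)=0$, $\phi''(s^*)>0$ and $\phi'>0$ on $(s^*,0]$.

GELU and SiLU satisfy this assumption. Neither is a polynomial, so the following theorem applies to both for every $d$.

**Theorem 1 (Cycles under exp attention).** Let $d\ge2$ be an integer. Suppose that $\phi$ satisfies Assumption 1 and has at least $2d+1$ nonzero Taylor coefficients at $s^*$. There are constants $C=C(\phi,d,\varepsilon)$ and $M_0=M_0(s^*,\varepsilon)$ with the following property.

For all integers $M\ge M_0$ and $1\le k\le M/2$, there is a dataset of at most $4d^2M$ contexts, each of length at most $C^{M/k}$, on which exp attention completes

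$$d^{\,M-k-3}$$

cycles while $\|z\|_\infty\le7\log M$.

**Remarks.** Take $d=5$ and $k=\lfloor M/2\rfloor$. For large $M$, this gives $2^M$ cycles from $100M$ contexts whose length does not depend on $M$. Larger $d$ gives any desired base.

**How the dataset works.** Token $0$ settles in the dip of $\phi$ and serves as a fixed reference. The next $M-k-1$ tokens form a *clock*. Their weights follow a very narrow valley in which each coordinate oscillates $d$ times as often as the previous one. The clock has exponentially small amplitude, so a Taylor expansion of fixed order is accurate enough to build the valley. The last $k$ tokens form an *amplifier*, which magnifies the fastest oscillation until it controls the entire attention distribution.

### 4.2 Softmax attention: a linear activation suffices

**Theorem 2 (Cycles under softmax).** Let $\phi$ be the identity, GELU, SiLU, or ReLU with the convention $\phi'(0)=1$. For every integer $d\ge2$, the conclusion of Theorem 1 holds for softmax attention, with $C=C(d,\varepsilon)$ and $M_0=M_0(\varepsilon)$.

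**Remarks.** Here the softmax denominator supplies the nonlinearity. By Proposition 1(a), normalizing the attention in front of a linear node raises the worst case from no cycles to exponentially many.

The stationary gradient and exact zero initialization are not essential.

**Corollary 1 (Ordinary losses).** For the smooth activations in Theorems 1 and 2, the same contexts give the same number of cycles under either of these objectives:

- squared loss with suitable labels;
- logistic loss with suitable binary labels, sampling probabilities and a fixed readout weight.

The cycles persist under sufficiently small changes of the initialization and example weights, and under gradient descent with a sufficiently small step.

## 5 How Many Cycles Can There Be?

The following bounds do not depend on the size or precision of the $g_i$, on the context length, or on the training time.

**Theorem 3 (Upper bounds).** Let $R\ge1$.

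(a) Consider exp attention with a polynomial activation of degree at most $D$, where $D\ge1$. On any dataset, the number of cycles completed while $\|z\|_\infty\le R$ is at most
$$80M^{5/2}Re^{2R}(2D-1)^M.$$

(b) Consider either attention with the identity, GELU or SiLU. On any dataset of $N$ contexts, the number of cycles completed while $\|(v,z,\xi)\|_2\le R$ is at most $R\,2^{c(M+N)^2}$, where $c$ is an absolute constant.

**Corollary 2 (Worst-case growth rate).** Let $K_D(M)$ be the largest number of cycles that exp attention completes while $\|z\|_\infty\le7\log M$, over all datasets and polynomial activations of degree at most $D$. For all $D\ge5$ and $M\ge M_0(\varepsilon)$,

$$\Big\lfloor\frac{D-1}{2}\Big\rfloor^{M-4}\le K_D(M)\le M^{20}(2D-1)^M.$$

**Remarks.** The base of the exponential is determined up to a constant factor, which tends to $4$ as $D$ grows. For GELU and SiLU with exp attention and $N=O(M)$, a gap remains between $2^{\Omega(M)}$ and $2^{O(M^2)}$. Under softmax, our construction bounds the logits but lets $v$ grow large, and we do not claim a matching upper bound.

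## 6 Discussion

**Token frequencies do not prevent cycles.** Only the products $g_i$ enter (1). We may give our examples a small total probability, scale their gradients up, and fill the rest of the distribution with singletons of zero gradient. Theorems 1 and 2 therefore hold with any prescribed positive frequencies of co-occurrence with the query.

**Worst-case and typical data.** Our example weights are finely tuned, and the perturbations allowed in Corollary 1 shrink with $M$. We do not claim that natural data behave this way. Whether random noise in the $g_i$ reduces the count to a polynomial is open.

**Monotone activations.** Under exp attention, we use the dip of $\phi$ to hold a reference value fixed. Theorem 1 does not cover ReLU or tanh.

## 7 Conclusion

In the JoMA model, linearly many short contexts can make attention alternate exponentially often between almost uniform and almost one-hot. For exp attention with polynomial activations, the construction is optimal up to a constant factor in the base. Any theorem that predicts a few phases of attention must use more than the first integral and the token frequencies.

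## A Proofs

### A.1 Basic identities and Proposition 1 (Section 3)

**Entropy.** Direct differentiation gives $\partial H/\partial z_l=-\pi_l(\log\pi_l+H)$. Hence

$$\dot H=-\operatorname{Cov}_\pi(z,\dot z),\qquad|\dot H|\le2\log M\,\|\dot z\|_\infty.\tag{2}$$

By Jensen's inequality,

$$H\le2\log\sum_l\sqrt{\pi_l}\le2\sum_{l<M-1}\sqrt{\pi_l/\pi_{M-1}}.\tag{3}$$

**Exp attention.** Put $\theta=v\circ e^z$ and $s=\theta+\xi\mathbf 1$. Then $L=F(s):=\sum_ig_i\phi(x_i^\top s)$, and

$$\dot v_l=e^{z_l}\partial_lF,\qquad\dot z_l=\theta_l\,\partial_lF,\qquad\dot\xi=\sum_l\partial_lF.$$

Let $E(u)=\int_0^ue^{-r^2/2}dr$. Integrating the first integrals from zero and differentiating $s$ gives

$$z=\tfrac12v^2,\qquad\xi=\sum_lE(v_l),\qquad\dot s=A\nabla F,\qquad A=\operatorname{diag}\big((1+v_l^2)e^{v_l^2}\big)+\mathbf 1\mathbf 1^\top.\tag{4}$$

The first identity is the JoMA integral. Since $A\succeq I$, we have $\dot F\ge\|\nabla F\|^2$. Also $|\xi|\le2M$, so bounded $s$ implies bounded parameters.

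The map $(E(v_l))_l\mapsto s$ is defined on an open cube and has Jacobian $A\succeq I$. Any two states satisfying the first two identities in (4) therefore obey

$$\|E(v)-E(v')\|\le\|s-s'\|.\tag{5}$$

**Proof of Proposition 1.** (a) Here $\nabla F$ is a constant vector $\Delta$, so $E(v_l)=\Delta_lt$. At each time, both $z_l=v_l^2/2$ and $\dot z_l=|\Delta_l||v_l|e^{z_l}$ are nondecreasing functions of $|\Delta_l|$. Their covariance is nonnegative, and (2) gives $\dot H\le0$.

(b) When $H>\log M-0.1$, Pinsker's inequality gives $\max_l\pi_l\le1/M+\sqrt{0.05}<1/3$. When $H<0.1$, some token has mass at least $e^{-H}>2/3$. Between a dense time and the next sparse time, the other tokens' share of $Z=\sum_le^{z_l}$ thus falls from above $2/3$ to below $1/3$. Their unnormalized mass does not decrease, so $Z$ at least doubles. Finally, $Z$ is nondecreasing and $M\le Z\le Me^R$.

In the reduced equation, each $v_l$ moves monotonically from $0$ toward $\mu_l$, so the logits are nondecreasing. ∎

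### A.2 The valley

Let $n=M-1-k$. With $T_d$ the Chebyshev polynomial, put $S(u)=(1-T_d(1-2u))/2$, so that $S(\sin^2\vartheta)=\sin^2(d\vartheta)$. Define a curve $\gamma:[0,1]\to[0,1]^{M-1}$ by

$$\gamma_1(\tau)=\tau,\qquad\gamma_l=S(\gamma_{l-1})\quad(2\le l\le n),\qquad\gamma_l=0\quad(l>n).$$

Consider the increasing sequence

$$\tau_j=\sin^2\frac{j\pi}{2d^{n-1}},\qquad0\le j\le d^{n-1}.\tag{6}$$

The value $\gamma_n(\tau_j)$ is $0$ for even $j$ and $1$ for odd $j$. These alternations will give $\lfloor d^{n-1}/2\rfloor\ge d^{M-k-3}$ cycles.

Set

$$\Lambda=\max\Big\{2,\max_{[-1,2]}|S'|\Big\},\qquad\eta=M^{-8},\qquad\rho=\eta\Lambda^{-M}.$$

For $y\in\mathbb R^{M-1}$, let $Q_l=y_l-S(y_{l-1})$ for $2\le l\le n$, and $Q_l=y_l$ for $l>n$. Define

$$P(y)=\rho^3y_1-\|Q(y)\|^2,\qquad U=\{y:-\rho\le y_1\le1,\ \|Q(y)\|\le\rho\}.$$

The origin is interior to $U$, and $P(0)=0$.

**Lemma 1 (Properties of the valley).**

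(a) If $y\in U$ and $\tau=\max(y_1,0)$, then $|y_l-\gamma_l(\tau)|\le\eta$ for all $l$.

(b) $\|\nabla P\|\ge\rho^4$ on $U$.

(c) Let a continuous path $y(t)$ start in the interior of $U$ with $P\ge-\rho^5$, and continue for as long as it is in $U$. Suppose that, during this time, a function $V(t)$ satisfies $|V-P(y)|\le2\rho^5$ and $\dot V\ge c>0$. Then the path reaches $y_1=1$ in finite time without leaving $U$.

*Proof.* (a) The error is at most $\rho$ for $l=1$ and for $l>n$. For $2\le l\le n$, it is at most $\rho$ plus $\Lambda$ times the preceding error. By induction, it is at most $\rho(1+\Lambda+\dots+\Lambda^{l-1})\le\eta$, which also keeps $y_l$ in $[-1,2]$.

(b) Define $u_1=1$, $u_l=S'(y_{l-1})u_{l-1}$ for $2\le l\le n$, and $u_l=0$ otherwise. Every $Q_l$ has zero derivative along $u$, so $u^\top\nabla P=\rho^3$. Moreover, $\|u\|\le\Lambda^M\le1/\rho$.

(c) Since $V$ is bounded while the path is in $U$, the path reaches $\partial U$ in finite time. Until then, monotonicity of $V$ gives $P\ge-5\rho^5>-\rho^4$. On the face $y_1=-\rho$, we have $P\le-\rho^4$. On the face $\|Q\|=\rho$, we have $P\le\rho^3-\rho^2\le-\rho^4$. Only the face $y_1=1$ remains. ∎

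### A.3 Building polynomials from contexts

Let $r\in\{1,2\}$. Let $\lambda$ range over $\mathbb Q_{>0}^r$ with $|\lambda|:=\sum_j\lambda_j<1$. We use two families of functions of $w\in\mathbb R^r$:

$$\psi_\lambda(w)=\phi\big(s^*+\lambda^\top(\beta\mathbf 1+w)\big),\tag{7}$$

$$\psi_\lambda(w)=\frac{1-|\lambda|}{1+\lambda^\top w}.\tag{8}$$

In (7), $\phi$ is as in Theorem 1 and $\beta\ne0$ is fixed.

**Lemma 2 (Local approximation).** For either family, there are a set $\Omega$ of at most $(d+1)(2d+1)$ vectors $\lambda$ and a constant $C_1$ with the following property. Let $p$ be a polynomial in $r$ variables of degree at most $2d$, with coefficients in $[-1,1]$, and let $0<h\le1/4$. Then there are coefficients $c_\lambda$ with

$$\Big\|\sum_{\lambda\in\Omega}c_\lambda\psi_\lambda(h\,\cdot)-p\Big\|_{C^1([-1,2]^r)}\le C_1h.$$

*Proof.* We first show that the Taylor polynomials of order $2d$ of the $\psi_\lambda$ at $0$ span all polynomials of degree at most $2d$. Every linear functional on this space has the form $\sum_{j\le2d}p_j(\partial_w)|_{w=0}$, with $p_j$ homogeneous of degree $j$. Suppose that it annihilates every $\psi_\lambda$. By continuity, it also does so for real $\lambda>0$ with $|\lambda|<1$.

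For (8), this says that $\sum_j(-1)^jj!\,p_j(\lambda)=0$ on an open set. Hence all $p_j$ vanish.

For (7), write $\lambda=t\omega$ with $|\omega|=1$. Then

$$\sum_{j\le2d}p_j(\omega)\,t^j\phi^{(j)}(s^*+\beta t)=0\qquad(0<t<1).$$

Expand $\phi(s^*+u)=\sum_ia_iu^i$. The coefficient of $t^i$ gives

$$a_i\beta^i\sum_{j\le2d}p_j(\omega)\beta^{-j}\,i(i-1)\cdots(i-j+1)=0.$$

The sum is a polynomial in $i$ of degree at most $2d$. It vanishes at the $2d+1$ or more indices with $a_i\ne0$, so it is identically zero. The falling factorials are linearly independent, so $p_j(\omega)=0$ for all $j$ and $\omega$. Again all $p_j$ vanish.

Now choose $\Omega$ so that the Taylor polynomials form a basis, and match the Taylor polynomial $p(w/h)$. This requires coefficients $c_\lambda=O(h^{-2d})$. Each Taylor remainder at $w=hy$ is $O(h^{2d+1})$, as is its gradient in $y$. ∎

The polynomial $P$ is a sum of $M-1$ terms of degree at most $2d$, with coefficients bounded in terms of $d$. Each term involves one coordinate, or two consecutive coordinates among the first $n$. Apply Lemma 2 to each term, and call the resulting sum $G^\circ(y)$. Its $C^1(U)$ distance from $P$ is at most $C_2Mh$, where $C_2\ge1$ does not depend on $M$, $k$ or $h$.

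Choose

$$B=M^6,\qquad m=\lceil C_3^{M/k}\rceil,\qquad h=Bm^{-k}.$$

Since $\rho^5=M^{-40}\Lambda^{-5M}$, a large enough constant $C_3$ ensures

$$\|G^\circ-P\|_{C^1(U)}\le\rho^5,\qquad h\le\eta.\tag{9}$$

Increasing $C_3$ also makes $m$ larger than any prescribed function of $\varepsilon$.

In both constructions below, each summand of $G^\circ$ is realized by one context of length $O(m)$. We add at most $M$ singletons. Thus $N\le((d+1)(2d+1)+1)M\le4d^2M$, and all lengths are at most $C^{M/k}$.

### A.4 Exp attention (Section 4.1)

**Proof of Theorem 1.**

**The dataset.** Let $v^*<0$ be the unique solution of $ve^{v^2/2}+E(v)=s^*$. Put $\xi^*=E(v^*)$ and $\beta=\xi^*-s^*>0$. Under (4), the state $v=v^*e_0$ corresponds to

$$\bar s=(s^*,\xi^*,\dots,\xi^*).$$

Define frequency vectors $f_l=e_l$ for $1\le l\le n$, and $f_l=(me_{l-1}+e_l)/(m+1)$ for $l>n$. Put

$$y_l=(f_l^\top s-\xi^*)/h.$$

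Then $(s_0,y)$ is an affine coordinate system in which $\bar s$ is $(s^*,0)$.

Build $G^\circ$ from family (7). For a summand $c_\lambda\psi_\lambda$ in the coordinates $(y_l)_{l\in J}$, include the context

$$x=(1-|\lambda|)e_0+\sum_{l\in J}\lambda_lf_l$$

with weight $\delta c_\lambda$. When $s_0=s^*$, we have $\phi(x^\top s)=\psi_\lambda(hy_J)$. Also include $e_0$ with weight $-1$. The objective is then

$$F=-\phi(s_0)+\delta G(s_0,y),\qquad G(s^*,y)=G^\circ(y).$$

We choose $\delta>0$ last. In the next two steps, implied constants may depend on everything except $\delta$ and time.

**Entering the valley.** By Assumption 1, there is $\kappa\in(0,1)$ such that

$$(u-s^*)\phi'(u)\ge\kappa(u-s^*)^2\qquad\text{on }I=[s^*-\kappa,\kappa].$$

Consider the states with $s_0\in I$ and either $\max_{l\ge1}|v_l|\le1$ or $y\in U$. They form a compact set. On it, (4) gives

$$\dot s_0=-A_{00}\phi'(s_0)+O(\delta),\qquad\dot v_l=O(\delta)\quad(l\ge1),$$

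where $A_{00}\ge1$. For small $\delta$, as long as the trajectory stays in this set, $s_0$ cannot reach an endpoint of $I$, and

$$|s_0-s^*|\le|s^*|e^{-\kappa t}+O(\delta).\tag{10}$$

Up to time $t_*=\delta^{-1/2}$, we therefore have $v_l=O(\sqrt\delta)$ for all $l\ge1$. At that time, $s_0=s^*+O(\delta)$. Since

$$s_0=v_0e^{v_0^2/2}+E(v_0)+O(\sqrt\delta),$$

it follows that $v_0(t_*)\to v^*$ and $y(t_*)\to0$ as $\delta\to0$. For small $\delta$, the point $y(t_*)$ is interior to $U$, with $P\ge-\rho^5$ and $y_1<\tau_1$.

**Following the valley.** While $y\in U$ after $t_*$, inequality (10) gives $s_0=s^*+O(\delta)$. Since $\phi'(s^*)=0$,

$$V:=\frac{F+\phi(s^*)}{\delta}=G^\circ(y)+O(\delta),\qquad\nabla_yG=\nabla G^\circ+O(\delta).$$

For small $\delta$, (9) and Lemma 1(b) imply $|V-P|\le2\rho^5$ and $\|\nabla_yG\|\ge\rho^4/2$. Hence $\dot V\ge\|\nabla F\|^2/\delta$ is bounded below by a positive constant. By Lemma 1(c), $y_1$ passes through $\tau_1,\tau_2,\dots$ in order while $y\in U$. We also take $\delta$ small enough that $|s_0-s^*|\le\eta$ during this passage.

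**The amplifier.** From here on, implied constants depend only on $s^*$. Put $\sigma_l=s_l-\xi^*$. Then $\sigma_l=hy_l$ for $1\le l\le n$, and

$$\sigma_l=-m\sigma_{l-1}+(m+1)hy_l\qquad(l>n).$$

Since $(m+1)\sum_{i\ge1}m^{-i}\le3$, Lemma 1(a) gives

$$\Big|\frac{\sigma_{n+j}}{(-m)^jh}-\gamma_n(\tau)\Big|\le4\eta\qquad(0\le j\le k).\tag{11}$$

**Dense times.** If $\gamma_n(\tau)=0$, every coordinate of $s-\bar s$ has absolute value at most $4B\eta=4M^{-2}$. By (5), $z_0=O(1)$ and $\max_{l\ge1}z_l=o(1)$ as $M\to\infty$. Since $z\ge0$,

$$\log M-H=\sum_l\pi_l\log(M\pi_l)\le\sum_l\pi_lz_l=o(1).$$

**Sparse times.** Suppose that $\gamma_n(\tau)=1$. We have $\theta_l=\sigma_l+O(M)$ for all $l$. By (11),

$$|\theta_{M-1}|\ge B/2,\qquad|\theta_{n+j}|\le2Bm^{j-k}+O(M),\qquad|\theta_l|=O(M)\quad(l<n).$$

For large $m$ and $M$, token $M-1$ thus has the largest $|v_l|$. The ratio $e^{z_l}/\sqrt{|\theta_l|}=(e^{v_l^2/2}/|v_l|)^{1/2}$ increases with $|v_l|$ on $[1,\infty)$. Comparing tokens with $|v_l|<1$ to the value $|v_l|=1$, we obtain for every $l$

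$$\frac{\pi_l}{\pi_{M-1}}\le\Big(\frac{|\theta_l|+2}{|\theta_{M-1}|}\Big)^{1/2}.$$

By (3), $H=O(m^{-1/4})+O(M(M/B)^{1/4})=O(m^{-1/4}+M^{-1/4})$. This is below $\varepsilon$ for large $C_3$ and $M_0$.

Time $0$ is dense, so (6) gives the claimed number of cycles. Throughout, $1\le e^{z_l}\le\max(2,|\theta_l|)<M^7$. ∎

### A.5 Softmax attention and other losses (Section 4.2)

**Proof of Theorem 2.** We begin with the identity activation.

**Coordinates.** Put $a_l=e^{z_l-z_0}$. For $1\le l\le n$, define $y_l=(a_l-1)/h$.

Label the amplifier tokens by $p_{-1}=0$ and $p_j=n+j$ for $0\le j\le k$. Write $\alpha_j=a_{p_j}$. Let $\mathcal A=\{p_j:j\text{ odd}\}$, which includes token $0$, and let $\chi$ be its indicator vector.

For $1\le j\le k$, consider the two frequency vectors

$$e_{p_{j-1}}\qquad\text{and}\qquad\frac{me_{p_{j-2}}+e_{p_j}}{m+1}.$$

One is supported in $\mathcal A$; call it $f_j^+$. The other is supported outside $\mathcal A$; call it $f_j^-$. Define $y_{n+j}$ by

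$$1+hy_{n+j}=\frac{a^\top f_j^-}{a^\top f_j^+}.$$

We can recover $a$ from $y$ by the recursion

$$\alpha_j-\alpha_{j-1}=m(\alpha_{j-1}-\alpha_{j-2})+(m+1)\nu_j\alpha_{j-1},\qquad1+\nu_j=(1+hy_{n+j})^{(-1)^j}.\tag{12}$$

Thus $z\mapsto y$ is a diffeomorphism from the hyperplane $\mathbf 1^\top z=0$ onto the open set where the recovered $a_l$ are all positive. It sends $0$ to $0$.

**This open set contains $U$.** Let $y\in U$, so that $|\nu_j|\le2h\eta$. Put $u_j=(\alpha_j-\alpha_{j-1})/(m^jh)$, so that $u_0=y_n$. If $|u_i|\le2$ for all $i<j$, then $|\alpha_{j-1}|\le1+4m^{j-1}h$. Equation (12) then gives

$$|u_j-u_{j-1}|\le2\eta(m+1)m^{-j}+12\eta h.$$

These bounds sum to at most $7\eta$. By induction and Lemma 1(a), $|u_j-\gamma_n(\tau)|\le8\eta$ for all $j$. Hence

$$\Big|\frac{\alpha_j-1}{h(1+m+\dots+m^j)}-\gamma_n(\tau)\Big|\le8\eta.\tag{13}$$

In particular, $1/2\le a_l\le4B$ for all $l$. This proves positivity, and shows that $\|z\|_\infty\le\log(8B)<7\log M$ on $U$.

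**Dense and sparse points.** If $\gamma_n(\tau)=0$, then all $a_l=1+O(M^{-2})$, so $H=\log M-o(1)$.

If $\gamma_n(\tau)=1$, then (13) gives $\alpha_k\ge B/2$ and $\alpha_j\le1+3Bm^{j-k}$. All other $a_l$ are at most $2$. By (3), $H=O(m^{-1/2}+M^{-2})$.

**The dataset.** Build $G^\circ$ from family (8). For a summand in coordinates $J\subseteq\{1,\dots,n\}$, use the context $(1-|\lambda|)e_0+\sum_{l\in J}\lambda_le_l$. For a summand in $y_{n+j}$, use $(1-\lambda)f_j^++\lambda f_j^-$. In both cases, the attention mass $\chi^\top b(z,x)$ on $\mathcal A$ is exactly the required $\psi_\lambda$.

Enumerate these contexts and their coefficients as $(x_i,c_i)$, and put

$$\Delta(z)=\sum_ic_i\,b(z,x_i),\qquad G(z)=\chi^\top\Delta(z)=G^\circ(y(z)).$$

Give $x_i$ the weight $\delta c_i$, and add every singleton in $\mathcal A$ with weight $1$. The dynamics become

$$\dot v=\chi+\delta\Delta(z),\qquad\dot z=\delta\,\Delta'(z)^\top v.$$

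The function $\Delta$ and its first two derivatives are bounded. Therefore $v=t(\chi+O(\delta))$. In the time variable $\tilde t=\delta t^2/2$,

$$\frac{dz}{d\tilde t}=\nabla G(z)+O(\delta).\tag{14}$$

The exact gradient flow of $G$ preserves $\mathbf 1^\top z=0$. By (9) and Lemma 1(b), its gradient is bounded away from zero on the compact preimage of $U$. Lemma 1(c), with $V=G$, shows that this flow passes through all the $\tau_j$ in finite time. It therefore completes $d^{M-k-3}$ cycles.

All the required inequalities are strict. By Grönwall's inequality, they also hold for (14) when $\delta$ is small.

**GELU and SiLU.** Fix the dataset just constructed, and add a further weight $W$ to every singleton. Constants below do not depend on $W$. Both activations have bounded derivative, and on $[0,\infty)$ they satisfy

$$\phi'(u)\ge\tfrac12,\qquad|\phi'(u)-1|+|\phi''(u)|=O(e^{-u/2}).$$

Put $q=v+\xi\mathbf 1$. Every preactivation is a convex combination of the $q_l$. Also,

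$$\dot v_l=W\phi'(q_l)+O(1),\qquad\dot\xi=\sum_l\dot v_l.$$

For large $W$, all preactivations are consequently at least $Wt/4$.

Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. The added singletons contribute nothing to $\dot z$. Their contribution to $\Pi\dot v$ is

$$W\,\Pi\phi'(q)=O\big(We^{-Wt/8}\|\Pi v\|\big).$$

The other examples contribute $O(1)$. Since $\int_0^\infty We^{-Wt/8}dt=8$, Grönwall's inequality gives $\|\Pi v\|=O(t)$.

Because $\mathbf 1^\top b=1$, the equations for $(\Pi v,z)$ under the identity activation form a closed system. The present trajectory satisfies that system up to an error $O((1+Wt)e^{-Wt/8})$, whose integral is $O(1/W)$. As $W\to\infty$, it converges on bounded time intervals to the trajectory for the identity activation. The cycles therefore persist for large $W$.

**ReLU.** Add the same singletons, with $W>2\sum_i|g_i|$. If some $q_l\ge0$, then all coordinates of $q$ increase at rate at least $W-2\sum_i|g_i|$. Otherwise none of them moves. Since $q(0)=0$, every solution has $q>0$ for all $t>0$. Thus $(\Pi v,z)$ follows the trajectory for the identity activation exactly. ∎

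**Proof of Corollary 1.** Let $o_i$ be the node's output on $x_i$. The negative gradient of $\frac12\sum_i(o_i-Yg_i)^2$ is

$$Y\Big(\nabla L-Y^{-1}\sum_io_i\nabla o_i\Big).$$

Next, let $\Sigma=\sum_i|g_i|$. Consider logistic loss with probabilities $|g_i|/\Sigma$, labels $\operatorname{sign}g_i$ and readout weight $a$. On compact sets, its negative gradient is $\frac{a}{2\Sigma}(\nabla L+O(a))$.

After rescaling time, these vector fields converge to $\nabla L$ as $Y\to\infty$ and $a\to0^+$, respectively. The cycles consist of finitely many strict inequalities on a bounded time interval. All the claims now follow from continuous dependence of solutions and convergence of Euler's method. ∎

### A.6 Upper bounds (Section 5)

Each cycle contributes at least $2(\log M-2\varepsilon)\ge\log M$ to the total variation of $H$. By (2),

$$\#\text{cycles}\le2\int\|\dot z\|_\infty\,dt.\tag{15}$$

Following D'Acunto and Kurdyka (2021), we compare the trajectory with a curve of points where the gradient is small. The version below uses a Gaussian weight in place of a boundary, and applies to the preconditioned flow (4). A solution of a square system is *nondegenerate* if its Jacobian is invertible.

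**Lemma 3 (Length bound).** Let $f:\mathbb R^p\to\mathbb R$ be smooth and let $R>0$. For $\zeta>0$, put $W=\|\nabla f\|^2+\zeta$. Suppose that, for all $\zeta>0$, $c\in\mathbb R^p$, $j\le p$ and $a\in\mathbb R$, the system

$$2W(x)(x-c)+R^2\big(\nabla W(x)-\mu\nabla f(x)\big)=0,\qquad x_j=a\tag{16}$$

has at most $\mathcal N$ nondegenerate solutions $(x,\mu)$. Then every $C^1$ path in the ball $\|x\|\le R$ along which $\dot f\ge\|\nabla f\|^2$ satisfies

$$\int\|\nabla f\|\,dt\le20pR\mathcal N.$$

*Proof.* Fix $\zeta$. By Sard's theorem, the map

$$(x,\mu)\mapsto x+\frac{R^2(\nabla W-\mu\nabla f)}{2W}$$

has a regular value $c$ with $\|c\|\le R$. Its preimage $\Gamma$ is a smooth one-dimensional manifold. Put $\omega(x)=\exp(-\|x-c\|^2/(2R^2))$.

Let $x$ be a point of the path such that $f(x)$ is a regular value of $f$. The coercive function $\log W+\|\cdot-c\|^2/R^2$ has a minimizer $x'$ on that level set. The Lagrange condition says that $(x',\mu)\in\Gamma$ for some $\mu$. Since $\|x-c\|\le2R$, minimality gives

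$$W(x)^{-1/2}\le e^2\omega(x')W(x')^{-1/2}.$$

The critical values of $f$ form a null set, and $f$ is monotone along the path. Changing variables to the value of $f$, and using the area formula on $\Gamma$, yields

$$\int\frac{\|\nabla f\|^2}{\sqrt W}\,dt\le\int\frac{\dot f}{\sqrt W}\,dt\le e^2\int_\Gamma\frac{\omega\,|df|}{\sqrt W}\le e^2\sum_{j=1}^p\int_\Gamma\omega\,|dx_j|.$$

For almost every $a$, the hyperplane $x_j=a$ meets $\Gamma$ transversally. The intersection points are then nondegenerate solutions of (16). A second use of the area formula gives

$$\int_\Gamma\omega\,|dx_j|\le\mathcal N\int_{\mathbb R}e^{-(a-c_j)^2/(2R^2)}da=\sqrt{2\pi}\,R\mathcal N.$$

Let $\zeta\to0$, and note that $e^2\sqrt{2\pi}<20$. ∎

**Proof of Theorem 3.** (a) Put $\Theta=\sqrt{2R}\,e^R$. By (4), $|\theta_l|\le\Theta$, so

$$\|\dot z\|_\infty\le\Theta\|\nabla F\|,\qquad\|s\|\le\sqrt M(\Theta+2M)\le M^{3/2}\Theta.$$

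Apply Lemma 3 to $F$ with radius $M^{3/2}\Theta$. System (16) consists of $M$ polynomial equations of degree at most $2D-1$ and one linear equation. Bézout's theorem gives $\mathcal N\le(2D-1)^M$. By (15), the number of cycles is at most $40M^{5/2}\Theta^2(2D-1)^M$, which is the stated bound.

(b) A *Pfaffian chain* of length $r$ and degree $\alpha$ on $\mathbb R^q$ is a list of analytic functions $f_1,\dots,f_r$ such that every first partial derivative of $f_i$ is a polynomial of degree at most $\alpha$ in the coordinates and $f_1,\dots,f_i$. We use the following theorem of Khovanskii (1991). A system of $q$ equations that are polynomials of degree at most $\beta$ in the coordinates and the chain has at most

$$2^{r(r-1)/2}\beta^q\big(q(\alpha+\beta)+1\big)^r$$

nondegenerate solutions.

Form a chain starting with the functions $e^{z_l}$. For softmax, append the functions $1/(x_i^\top e^z)$. Each preactivation $u_i$ is now a polynomial of degree at most $3$ in the parameters and the chain. For GELU, append $e^{-u_i^2/2}$ and the Gaussian distribution function $\Phi(u_i)$. For SiLU, append $1/(1+e^{-u_i})$.

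This chain has length at most $M+3N$ and degree bounded by an absolute constant. For $f=L$, system (16) has $2M+2$ unknowns, and its degree is also bounded by an absolute constant. Hence $\mathcal N\le2^{O((M+N)^2)}$. Since $\dot L=\|\nabla L\|^2$ and $\|\dot z\|_\infty\le\|\nabla L\|$, Lemma 3 and (15) finish the proof. ∎

**Proof of Corollary 2.** For the upper bound, put $R=7\log M$ in Theorem 3(a). We have $560M^{33/2}\log M\le M^{20}$ for $M\ge10$.

For the lower bound, let $d=\lfloor(D-1)/2\rfloor$ and

$$\phi(u)=1+\sum_{i=2}^{2d+1}(u+1)^i.$$

This polynomial has degree at most $D$. It satisfies Assumption 1 with $s^*=-1$, and it has $2d+1$ nonzero Taylor coefficients there. Apply Theorem 1 with $k=1$. Since $s^*$ does not depend on $D$, neither does $M_0$. ∎
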